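# Intertwining operators, Fredholm resolvents and differential equations for multimatrix spacing distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Soshnikov and Harnad computes the Fredholm resolvent of a multilevel determinantal ensemble by dualizing bases with respect to modified measures. It is extended here, subject to convergence of the integrals, to an identity for any family of operators intertwining the couplings. Their theorem is the case of the identity operators. For open chains of $N\times N$ Hermitian matrices with exponential couplings and confining polynomial potentials, of any length and degrees, each element of the Weyl algebra gives such a family. If the weights are nonconstant step functions and the Fredholm determinant is nonzero, the whole resolvent is then determined by a matrix whose size is independent of $N$. This matrix satisfies a closed differential system of degree at most three in the positions of the jumps. The diagonal blocks of the resolvent have Christoffel–Darboux form, and the logarithmic derivatives of the determinant are isomonodromic Hamiltonians.

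## 1. Multilevel ensembles and intertwining operators.

Let $(\Gamma_j,d\mu_j)$, $j=1,\dots,m$, be measure spaces, linked by coupling functions $g_{j+1,j}$ on $\Gamma_{j+1}\times\Gamma_j$. Let $f_1,\dots,f_N$ and $h_1,\dots,h_N$ be functions on $\Gamma_1$ and $\Gamma_m$, with spans $H_1$ and $H^m$. Given measures $\nu_j$ on $\Gamma_j$, possibly complex, put $f_a^{(1)}=f_a$, $h_b^{(m)}=h_b$ and
$$
f_a^{(j+1)}(x)=\int g_{j+1,j}(x,u)f_a^{(j)}(u)\,d\nu_j(u),\qquad
h_b^{(j)}(y)=\int h_b^{(j+1)}(u)g_{j+1,j}(u,y)\,d\nu_{j+1}(u).\tag{1.1}
$$
For $i>j$, let $g^\nu_{ij}$ be the composite of $g_{i,i-1},\dots,g_{j+1,j}$, with the intermediate variables integrated against the $\nu_l$. For $i\le j$, put $g^\nu_{ij}=0$. All iterated integrals are assumed to converge absolutely. The matrix
$$
A_{ab}=\int f_a^{(j)}h_b^{(j)}\,d\nu_j\tag{1.2}
$$
is independent of $j$. We always assume it to be nonsingular, and define
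$$
G_{ij}(x,y)=\sum_{a,b=1}^N f_a^{(i)}(x)\,(A^{-1})_{ba}\,h_b^{(j)}(y)-g^\nu_{ij}(x,y).\tag{1.3}
$$

When $d\nu_j=(1-w_j)d\mu_j$ we write $G^w$ and $A^w$. Then $\check K=G^0$ is the Eynard–Mehta correlation kernel [EM] of the ensemble with $N$ particles on each level and density proportional to
$$
\det f_a(x_b^{(1)})\ \det h_a(x_b^{(m)})\prod_{j=1}^{m-1}\det g_{j+1,j}(x_a^{(j+1)},x_b^{(j)}).
$$
The following was proved by Soshnikov [S] for characteristic functions $w_j$, and by Harnad [H1] for general weights.

**Theorem 1** ([S], [H1]). *One has*
$$
G^w-\check K=\check K\circ w\circ G^w,\tag{1.4}
$$
*so that $G^w\circ w$ is the Fredholm resolvent of $\check K\circ w$.*

For characteristic functions, the Janossy densities are minors of $G^w$ multiplied by
$$
\tau=\det(1-\check K\circ w)=\det A^w/\det A^0.\tag{1.5}
$$
(For the second equality see [TW2, Section II] or [HO].) For step functions $w_j$, the determinant $\tau$ generates the joint spacing distributions of all the levels.

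Our first result extends (1.4). Call linear operators $P_j,P_j^*$, acting on functions on $\Gamma_j$, an *intertwining family* if
$$
(P_{j+1})_x\,g_{j+1,j}(x,y)=(P_j^*)_y\,g_{j+1,j}(x,y),\qquad 1\le j<m.\tag{1.6}
$$
We require that they be defined on the kernels above, and that they may be taken under integrals over the other variables, with absolute convergence preserved.

Let $\tilde G$ be a second kernel of the form (1.3), with the same couplings but with its own data $\tilde\nu_j,\tilde N,\tilde H_1,\tilde H^m$. Put
$$
\omega_l(\phi,\psi)=\int\phi\,(P_l\psi)\,d\nu_l-\int(P_l^*\phi)\,\psi\,d\tilde\nu_l,\tag{1.7}
$$
$$
\begin{aligned}
(E_if)(x)&=\delta_{i1}f(x)-\int G_{i1}(x,u)f(u)\,d\nu_1(u),\\
(\tilde E^*_jh)(y)&=\delta_{jm}h(y)-\int h(u)\tilde G_{mj}(u,y)\,d\tilde\nu_m(u).
\end{aligned}\tag{1.8}
$$

**Theorem 2.** *Fix $x\in\Gamma_i$ and $y\in\Gamma_j$, and let $\phi_l=G_{il}(x,\cdot)$, $\psi_l=\tilde G_{lj}(\cdot,y)$. For every intertwining family,*
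$$
(P_i\psi_i)(x)-(P_j^*\phi_j)(y)=\sum_{l=1}^m\omega_l(\phi_l,\psi_l)+(E_iP_1\psi_1)(x)-(\tilde E_j^*P_m^*\phi_m)(y).\tag{1.9}
$$
*The last two terms are kernels of rank at most $\dim\big((P_1\tilde H_1+H_1)/H_1\big)$ and $\dim\big((P_m^*H^m+\tilde H^m)/\tilde H^m\big)$, respectively.*

Theorem 1 is the case in which $P_j=P_j^*=1$, $\nu=\mu$, $\tilde\nu=(1-w)\mu$, and the end spaces agree. It describes the resolvent through $2N$ functions on each level and the inverse of an $N\times N$ matrix. For matrix chains, the other identities (1.9) lead to a description whose size does not grow with $N$.

From now on let $\Gamma_j=\mathbb R$ with Lebesgue measure, and
$$
g_{j+1,j}(x,y)=e^{xy-V_j(y)}.\tag{1.10}
$$
The $V_j$ are real polynomials which are *confining*, in the sense that for some $c,C>0$,
$$
U(x):=\sum_{j=1}^mV_j(x_j)-\sum_{j=1}^{m-1}x_jx_{j+1}\ \ge\ c|x|^2-C.\tag{1.11}
$$

External sources are allowed at both ends. To treat them on the same footing as the jumps of the weights, we speak of *sites* $\alpha=(\ell(\alpha),a_\alpha)$, with a level $\ell(\alpha)$ and a real position $a_\alpha$. Every pair with $1\le\ell(\alpha)\le m$ is an *inner* site, and has $N_\alpha=0$. On each of the levels $0$ and $m+1$ we fix finitely many *outer* sites, with positive integer multiplicities $N_\alpha$ adding up to $N$. The functions $f_a$ and $h_b$ are, respectively,
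$$
x^ke^{a_\alpha x}\quad(\ell(\alpha)=0),\qquad\qquad y^ke^{a_\alpha y-V_m(y)}\quad(\ell(\alpha)=m+1),\qquad\qquad 0\le k<N_\alpha .
$$
One outer site at the origin at each end gives the usual chain of [EM, H1], up to conjugation of the kernel by $e^{V_j/2}$.

Let $\mathcal W$ be the algebra generated by $X_0,\dots,X_{m+1}$ with the relations
$$
[X_0,X_1]=1,\qquad X_{j-1}+X_{j+1}=V_j'(X_j),\quad 1\le j\le m.\tag{1.12}
$$
It is the Weyl algebra on any consecutive pair of generators, and $[X_{j-1},X_j]=1$. For $P\in\mathcal W$ and $1\le j\le m$, let $P_j$ be the differential operator obtained by the substitution
$$
X_{j-1}\mapsto\partial_x,\qquad X_j\mapsto x,\tag{1.13}
$$
and let $P_j^*$ be its formal transpose. Each site $\alpha$ also defines an action of $\mathcal W$ on the formal Laurent series $\mathbb C((z^{-1}))$:
$$
\begin{aligned}
X_{j-1}&=z,&X_j&=a_\alpha-\partial_z+N_\alpha/z&&\text{if }\ell(\alpha)=j\ge1,\\
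X_1&=z,&X_0&=a_\alpha+\partial_z+N_\alpha/z&&\text{if }\ell(\alpha)=0.
\end{aligned}\tag{1.14}
$$
The matrix $(P^\alpha_{kk'})$ of $P$ with respect to the powers $z^k$ has finitely many nonzero diagonals. We split it into blocks $P^\alpha_{\pm\pm}$, where $+$ means $k\ge0$ and $-$ means $k<0$. Thus $P^\alpha_{+-}$ takes negative powers to polynomials and has finitely many nonzero entries. At inner sites $P^\alpha_{-+}=0$.

Next, adjoin to the chain two discrete levels, with counting measure:
$$
\begin{aligned}
\Gamma_0&=\{(\alpha,k):\ell(\alpha)=0,\ k\ge-N_\alpha\},&g_{10}(x;\alpha,k)&=x^{N_\alpha+k}e^{a_\alpha x},\\
\Gamma_{m+1}&=\{(\alpha,k):\ell(\alpha)=m+1,\ k<N_\alpha\},&g_{m+1,m}(\alpha,k;y)&=y^{N_\alpha-1-k}e^{a_\alpha y-V_m(y)}.
\end{aligned}\tag{1.15}
$$
As end functions take the indicators of the $N$ points of $\Gamma_0$ with $k<0$, and of the $N$ points of $\Gamma_{m+1}$ with $k\ge0$. This defines $G^w_{ij}$ for $0\le i,j\le m+1$, without changing $A^w$ or the original blocks. Introduce the following functionals for $p,q\ge0$, with values at points outside $\Gamma_0,\Gamma_{m+1}$ read as zero:
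$$
\begin{array}{c|ccc}
&\ell(\alpha)=0&\alpha\text{ inner}&\ell(\alpha)=m+1\\ \hline
e_\alpha^p\psi&\psi(\alpha,-p-1)&\psi^{(p)}(a_\alpha)&\psi(\alpha,-p-1)\\
\lambda_\alpha^q\phi&-\phi(\alpha,q)&-(-1)^q\phi^{(q)}(a_\alpha)&\phi(\alpha,q)
\end{array}
$$
Applying them in the first and second variables, set
$$
\rho_{\alpha\beta}^{pq}=(e_\alpha^p\otimes\lambda_\beta^q)\,G^w_{\ell(\alpha)\ell(\beta)},\tag{1.16}
$$
and view $\rho_{\alpha\beta}$ as the map $z^q\mapsto\sum_p\rho^{pq}_{\alpha\beta}z^{-p-1}$. At inner sites its entries are, up to sign, the derivatives of $G^w$.

**Theorem 3.** *For the chain (1.10), (1.11), let $w_j\in L^2(\mathbb R)+L^\infty(\mathbb R)$ be any weights with $\tau\ne0$. Then for all $P\in\mathcal W$ and all sites $\alpha,\beta$,*
$$
P^\alpha_{--}\rho_{\alpha\beta}-\rho_{\alpha\beta}P^\beta_{++}+\delta_{\alpha\beta}P^\alpha_{-+}
=\sum_{\gamma\ \mathrm{outer}}F(\gamma)+\sum_{l=1}^m\int_{\mathbb R}\partial_aF(l,a)\,w_l(a)\,da,\tag{1.17}
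$$
*where $F(\gamma)=\rho_{\alpha\gamma}P^\gamma_{+-}\rho_{\gamma\beta}$.*

Now let the $w_j$ be step functions with finitely many jumps. Let $\mathcal S$ consist of the sites of the jumps together with the outer sites, and let $M_j$ be the number of its elements on level $j$. Denote by $\kappa_\alpha$ the jump of $1-w_{\ell(\alpha)}$ at $a_\alpha$, with $\kappa_\alpha=1$ at outer sites, and put
$$
r_{\alpha\beta}=\kappa_\alpha\,\rho_{\alpha\beta},\qquad\alpha,\beta\in\mathcal S.
$$
With $d_l=\deg V_l'$ and $0\le i,j\le m+1$, define
$$
d_{ii}=0,\qquad d_{ij}=d_{ji}=\prod_{i<l<j}d_l\quad(i<j),\qquad L_j=\max_id_{ij},\qquad n_i=\sum_jM_jd_{ij}.\tag{1.18}
$$

Let $\mathbf r$ be the matrix of those $r^{pq}_{\alpha\beta}$ with $p<L_{\ell(\alpha)}$ and $q<L_{\ell(\beta)}$. Its size is $\sum_jM_jL_j$, whatever the value of $N$. By a *universal polynomial* we mean a polynomial in the entries of $\mathbf r$ which is determined by the potentials and the numbers $M_j$ alone. Its coefficients are polynomials in the $a_\alpha$, the $N_\alpha$, and the $(a_\alpha-a_\beta)^{-1}$ for distinct sites on the same level. For a jump $\gamma$ we write $\partial_\gamma=\partial/\partial a_\gamma$, the heights of the steps being held fixed.

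**Theorem 4.** *For the chain (1.10), (1.11) with step weights, the following hold wherever $\tau\ne0$.*

(a) *Every $r^{pq}_{\alpha\beta}$ is a universal polynomial. Hence $\mathbf r$ and the parameters determine the entire function $G^w_{ij}$ whenever both levels $i$ and $j$ carry a jump.*

(b) *For each jump $\gamma$,*
$$
\partial_\gamma r^{pq}_{\alpha\beta}=\delta_{\alpha\gamma}r^{p+1,q}_{\alpha\beta}-\delta_{\beta\gamma}r^{p,q+1}_{\alpha\beta}-r^{p0}_{\alpha\gamma}r^{0q}_{\gamma\beta},\qquad\quad
\partial_\gamma\log\tau=r^{00}_{\gamma\gamma}.\tag{1.19}
$$
*For the entries of $\mathbf r$, the right sides are universal polynomials of degree at most three. Thus $\mathbf r$ satisfies a closed system.*

(c) *For each $i=1,\dots,m$ there are a row $\Psi$ and a column $\Phi$, each of $n_i$ entire functions, such that*
$$
G^w_{ii}(x,y)=\frac{\Psi(x)\Phi(y)}{y-x},\qquad\Psi'=\Psi\mathcal A,\qquad\Phi'=-\mathcal A\Phi,\qquad\partial_\gamma\Psi=\Psi\mathcal B_\gamma\tag{1.20}
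$$
*for all jumps $\gamma$ on all levels. Here*
$$
\mathcal A(x)=\mathcal A_\infty(x)+\sum_{\ell(\gamma)=i}\frac{\mathcal A_\gamma}{x-a_\gamma},\qquad\mathcal A_\gamma=\kappa_\gamma\Phi(a_\gamma)\Psi(a_\gamma),\tag{1.21}
$$
*with $\mathcal A_\infty$ a polynomial of degree at most $d_i$. The matrix $\mathcal B_\gamma$ equals $-\mathcal A_\gamma/(x-a_\gamma)$ if $\ell(\gamma)=i$, and is a polynomial of degree at most one otherwise. The coefficients of these matrices are universal polynomials. The operators $\partial_x+\mathcal A$ and $\partial_\gamma+\mathcal B_\gamma$ all commute, and*
$$
\partial_\gamma\log\tau=\tfrac12\operatorname*{Res}_{x=a_\gamma}\operatorname{tr}\mathcal A(x)^2\qquad\text{if }\ell(\gamma)=i.\tag{1.22}
$$

So moving the jumps deforms $m$ rational systems isomonodromically. Each logarithmic derivative of $\tau$ is given by the Jimbo–Miwa–Ueno formula [JMU], in the system that has the corresponding jump as a pole. For example, the joint law of the largest eigenvalues of three matrices with quartic potentials and no sources is governed, for every $N$, by systems of ranks $14$, $8$ and $14$.

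**Corollary.** *In Theorem 4, let $M_0=M_{m+1}=1$ and let the jumps move along a fixed line with parameter $t$. Then $\sigma=d\log\tau/dt$ satisfies an equation $\mathcal F(N;t,\sigma,\sigma',\dots)=0$. The polynomial $\mathcal F$ is the same for all $N$ and all heights of the steps, and does not vanish identically for any value of $N$.*

As a check, take $m=1$, $V_1=x^2/2$, $w_1=\chi_{(a,\infty)}$ and no sources. Label the three sites by their levels, so that $\mathbf r=(r_{\alpha\beta})$ is $3\times3$. The system includes $r_{11}'=r_{12}r_{21}$ and
$$
\begin{aligned}
r_{10}'&=r_{12}r_{20},&r_{02}'&=-r_{01}r_{12},&r_{12}'&=ar_{12}-r_{10}r_{02},\\
r_{01}'&=r_{02}r_{21},&r_{20}'&=-r_{21}r_{10},&r_{21}'&=-ar_{21}-r_{20}r_{01}.
\end{aligned}
$$
Together with (2.13) below, this gives the Painlevé IV equation of [TW1],
$$
(\sigma'')^2=(\sigma-a\sigma')^2-4(\sigma')^2(\sigma'+N).
$$

Theorem 1 has been placed in wider settings by Borodin and Rains [BR], through linear algebra, and by Claeys and Glesner [CGl], through marking and conditioning. Descriptions of the resolvent or of $\tau$ of size independent of $N$ were known in the following cases.

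- For $m=1$, closed systems are due to Tracy and Widom [TW1], and their isomonodromic interpretation to Palmer [P].
- For quadratic potentials, differential equations were found in [AvM], [TW2] and, with sources, [ADMV].
- For $w=0$ and any $m$, finite linear differential systems appear in [BEH].
- For $m=2$ with hard edges, Bertola [B] obtained Christoffel–Darboux formulas and isomonodromic systems, even for rational $V_j'$. Part (c) with $m=2$ overlaps with that work.
- Multi-time kernels given by double contour integrals have been treated by Riemann–Hilbert methods in [BC] and, at the level of the resolvent, by Claeys and Gideonse [CGi].

For $m\ge3$ and nonquadratic potentials, we know of no earlier system of this kind for the joint spacing distributions.

Several ideas in the proofs are borrowed. Closing the equations by commutator identities is the method of [TW1, TW2]. The relations (1.12) are those satisfied by the recursion matrices of the chain; see [BEH]. Subspaces of Laurent series invariant under a Weyl algebra go back to Kac and Schwarz [KS]. Reading one Weyl module as several dual isomonodromic systems is the point of view of [H2] and [Bo].

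## 2. Proof of the theorems.

*Proof of Theorem 2:* Directly from (1.1) and (1.3),
$$
\psi_{l+1}(u)=\int g_{l+1,l}(u,v)\psi_l(v)\,d\tilde\nu_l(v)-\delta_{lj}\,g_{l+1,l}(u,y),\tag{2.1}
$$
$$
\phi_l(v)=\int\phi_{l+1}(u)g_{l+1,l}(u,v)\,d\nu_{l+1}(u)-\delta_{i,l+1}\,g_{l+1,l}(x,v).\tag{2.2}
$$
Write $\omega_l(\phi_l,\psi_l)=S_l-T_l$, where $S_l$ and $T_l$ are the two integrals in (1.7). Then
$$
(E_iP_1\psi_1)(x)=\delta_{i1}(P_1\psi_1)(x)-S_1,\qquad(\tilde E_j^*P_m^*\phi_m)(y)=\delta_{jm}(P_m^*\phi_m)(y)-T_m.
$$
Therefore (1.9) is the sum over $l=1,\dots,m-1$ of the identities
$$
S_{l+1}-T_l=\delta_{i,l+1}(P_i\psi_i)(x)-\delta_{lj}(P_j^*\phi_j)(y).\tag{2.3}
$$
By (1.2) and (1.3), $E_i$ annihilates $H_1$ and $\tilde E_j^*$ annihilates $\tilde H^m$. Since $\psi_1\in\tilde H_1$ and $\phi_m\in H^m$, the bounds on the ranks follow.

*Proof of (2.3):* Let $\hat g$ be the common value of the two sides of (1.6) for $g_{l+1,l}$. Applying $P_{l+1}$ to (2.1) and $P_l^*$ to (2.2) replaces $g_{l+1,l}$ by $\hat g$ on the right. Insert the resulting formulas into $S_{l+1}$ and $T_l$. The double integrals cancel, leaving
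$$
S_{l+1}-T_l=\delta_{i,l+1}\int\hat g(x,v)\psi_l(v)\,d\tilde\nu_l(v)-\delta_{lj}\int\phi_{l+1}(u)\hat g(u,y)\,d\nu_{l+1}(u).
$$
Now use the same two formulas at $u=x$ and at $v=y$. The two terms $\delta_{i,l+1}\delta_{lj}\,\hat g(x,y)$ cancel, and (2.3) remains. ∎

*Proof of Theorem 3:* We apply Theorem 2 to the extended chain (1.15), with $\tilde G=G=G^w$. We first check its hypotheses.

The span of the $z^k$ with $k\ge-N_\alpha$ is invariant under (1.14) if $\ell(\alpha)=0$. The span of those with $k\ge N_\alpha$ is invariant if $\ell(\alpha)=m+1$. Hence restricting the matrices $P^\alpha$ to the indices in $\Gamma_0$ and $\Gamma_{m+1}$ defines representations $P\mapsto P_0$ and $P\mapsto P_{m+1}$. Let $P_0^*$ and $P^*_{m+1}$ be the transposed matrices.

Condition (1.6) is preserved under sums and products, so for $g_{j+1,j}$ it need only be checked on $X_j$ and $X_{j+1}$. For $1\le j<m$ it reads
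$$
\partial_xg=yg,\qquad xg=(V_j'(y)+\partial_y)g,
$$
and both hold. For $j=0$, the operators $x$ and $\partial_x$ act on $x^{N_\alpha+k}e^{a_\alpha x}$ as $z$ and $a_\alpha+\partial_z+N_\alpha/z$ act on $z^k$. For $j=m$, writing $g_k=g_{m+1,m}(\alpha,k;\cdot)$, we have
$$
yg_k=g_{k-1},\qquad(V_m'+\partial_y)g_k=a_\alpha g_k+(N_\alpha-k-1)g_{k+1}.
$$
These are the $k$-th rows of the matrices of $X_m$ and $X_{m+1}$ in (1.14), as required.

Every integral that occurs runs over consecutive levels. Setting the remaining variables to zero in (1.11) bounds its integrand by a Gaussian times $\prod|1-w_l|$, locally uniformly in the complex external variables. Hence the integrals converge and may be differentiated, and the inner blocks of $G$ are entire. For the same reason the products $\phi_l^{(q)}\psi_l^{(p)}$ have Gaussian decay.

The sums over $\Gamma_0$ and $\Gamma_{m+1}$ are finite, because $\psi_0$ and $\phi_{m+1}$ have finite support. In particular $\omega_0=\omega_{m+1}=0$. Moreover, $\psi_0$ and $\phi_{m+1}$ lie in the end spaces, which are annihilated by $E$ and $E^*=\tilde E^*$. Explicitly,
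$$
\begin{aligned}
\ell(\gamma)=0:&\qquad G(\gamma,k;\cdot)=0\ \ (k\ge0),&&G(\cdot\,;\gamma,k)=\delta_{(\gamma,k)}\ \ (k<0),\\
\ell(\gamma)=m+1:&\qquad G(\cdot\,;\gamma,k)=0\ \ (k<0),&&G(\gamma,k;\cdot)=\delta_{(\gamma,k)}\ \ (k\ge0).
\end{aligned}\tag{2.4}
$$

Consider the $(p,q)$ entry of (1.17). If $\ell(\alpha)=0$ and $p\ge N_\alpha$, or if $\ell(\beta)=m+1$ and $q\ge N_\beta$, every term vanishes, by the invariance noted above. For the other entries, let $\langle\cdot\rangle$ denote the application of $e_\alpha^p\otimes\lambda_\beta^q$ in $(x,y)$. Then (1.17) follows from (1.9) and three identities, in which the $(p,q)$ entry is understood on the right:
$$
\langle P_xG-P_y^*G\rangle=P^\alpha_{--}\rho_{\alpha\beta}-\rho_{\alpha\beta}P^\beta_{++}+\delta_{\alpha\beta}P^\alpha_{-+},\tag{2.5}
$$
$$
\langle\omega_l(\phi_l,\psi_l)\rangle=\int\partial_aF(l,a)\,w_l(a)\,da,\qquad1\le l\le m,\tag{2.6}
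$$
$$
\langle EP_0\psi_0-E^*P^*_{m+1}\phi_{m+1}\rangle=\sum_{\gamma\ \mathrm{outer}}F(\gamma).\tag{2.7}
$$

*Proof of (2.5):* At an inner site $(l,a)$, let $\theta_a$ be the characteristic function of $(a,\infty)$. Consider the map
$$
\theta_a\psi+\sum_qc_q\delta_a^{(q)}\ \longmapsto\ J\psi+\sum_qc_qz^q,\qquad J\psi=\sum_p\psi^{(p)}(a)z^{-p-1}.
$$
It carries the distributional derivative to multiplication by $z$, and multiplication by $x$ to $a-\partial_z$. It therefore intertwines (1.13) with (1.14). In particular, $JP_l\psi=P_{--}J\psi$, and $P_l$ acts on the $\delta_a^{(q)}$ by the matrix $P_{++}$. Since $\lambda^q$ is the pairing with $-\delta_a^{(q)}$, we get $\langle P_xG\rangle=P^\alpha_{--}\rho_{\alpha\beta}$ for inner $\alpha$, and $\langle P_y^*G\rangle=\rho_{\alpha\beta}P^\beta_{++}$ for inner $\beta$.

For outer $\alpha$ we have $e^p_\alpha P_xG=\sum_kP^\alpha_{-p-1,k}G(\alpha,k;\cdot)$. The terms with $k<0$ give $P^\alpha_{--}\rho_{\alpha\beta}$. By (2.4), those with $k\ge0$ give zero on level $0$, and $\delta_{\alpha\beta}P^\alpha_{-+}$ on level $m+1$.

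For outer $\beta$ we have $(P_y^*G)(\cdot\,;\beta,q)=\sum_kG(\cdot\,;\beta,k)P^\beta_{kq}$. In $-\langle P_y^*G\rangle$, the terms with $k\ge0$ give $-\rho_{\alpha\beta}P^\beta_{++}$. Those with $k<0$ give zero on level $m+1$, and $+\delta_{\alpha\beta}P^\alpha_{-+}$ on level $0$, because of the sign in $\lambda^q_\beta$.

*Proof of (2.6):* By the same correspondence,
$$
P_l(\theta_a\psi)=\theta_aP_l\psi+\sum_tc_t\delta_a^{(t)},\qquad\text{where}\quad\sum_tc_tz^t=P^{(l,a)}_{+-}J\psi.
$$
Take $\psi=\psi_l$ and pair with $\phi_l$. This gives
$$
I(a):=\int_a^\infty\big(\phi_l\,P_l\psi_l-\psi_l\,P_l^*\phi_l\big)\,du=\sum_tc_t\,\lambda^t_{(l,a)}\phi_l .
$$
Hence $\langle I(a)\rangle=F(l,a)$ and $I(\pm\infty)=0$. Finally,
$$
\omega_l(\phi_l,\psi_l)=-\int I'(1-w_l)\,da=\int I'w_l\,da.
$$

*Proof of (2.7):* In the sum over $\Gamma_0$ defining $EP_0\psi_0$, the terms with $k<0$ cancel the first term of (1.8) at all arguments used by the $e^p_\alpha$, by (2.4). Likewise, in the sum over $\Gamma_{m+1}$ defining $E^*P^*_{m+1}\phi_{m+1}$, the terms with $k\ge0$ cancel the first term at all arguments used by the $\lambda^q_\beta$. What remains is
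$$
\Big(-\sum_{\ell(\gamma)=0}+\sum_{\ell(\gamma)=m+1}\Big)\sum_{k\ge0>k'}G(x;\gamma,k)\,P^\gamma_{kk'}\,G(\gamma,k';y).
$$
The two signs are those in the definition of $\lambda^k_\gamma$. This gives (2.7) and completes the proof of Theorem 3. ∎

*Proof of Theorem 4:* For step weights,
$$
\int\partial_aF(l,a)\,w_l(a)\,da=\sum_{\ell(\gamma)=l}\kappa_\gamma F(\gamma).
$$
Multiplying (1.17) by $\kappa_\alpha$ therefore gives
$$
P^\alpha_{--}r_{\alpha\beta}-r_{\alpha\beta}P^\beta_{++}+\delta_{\alpha\beta}P^\alpha_{-+}=Q_{\alpha\beta}(P):=\sum_{\gamma\in\mathcal S}r_{\alpha\gamma}P^\gamma_{+-}r_{\gamma\beta}.\tag{2.8}
$$
We also need the following fact. At any site of level $j\ne i$, and for all $k\in\mathbb Z$,
$$
X_iz^k=c_{ij}z^{k+d_{ij}}+\text{lower powers},\tag{2.9}
$$
where $c_{ij}\ne0$ depends only on the potentials.

*Proof of (2.9):* We treat $i>j$; the other case is the same with the order of the levels reversed. The operator $X_j$ does not raise degrees, and $X_{j+1}$ has leading term $\pm z$. Suppose (2.9) holds up to $X_l$, and use $X_{l+1}=V_l'(X_l)-X_{l-1}$.

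If $d_l>1$, the first term dominates, and the claim follows for $X_{l+1}$.

If $d_l=1$, let $t,\dots,l$ be the longest run of levels with quadratic potentials that ends at $l$ and has $t>j$. Then $X_{t-1}$ raises degrees by less than $X_t$ does. The coefficients $c_u$ of $z^{k+d_{tj}}$ in $X_uz^k$ thus satisfy
$$
c_{t-1}=0,\qquad c_{u+1}=V_u''c_u-c_{u-1}\quad(t\le u\le l).
$$
So $c_{l+1}/c_t$ is the determinant of the Hessian of $U$ in $x_t,\dots,x_l$, which is positive by (1.11).

*Proof of (a):* By (2.9), $(X_l)^\gamma_{+-}$ connects $z^{-s-1}$ to $z^t$ only if $s,t<d_{l\ell(\gamma)}$. Hence $Q^{pq}_{\alpha\beta}(X_l)$ is a combination of the products
$$
r^{pt}_{\alpha\gamma}\,r^{sq}_{\gamma\beta}\qquad\text{with}\quad\ell(\gamma)\ne l,\quad s,t<L_{\ell(\gamma)}.
$$
All coefficients, here and in the four relations below, are polynomials in the positions and multiplicities.

Let $i=\ell(\alpha)$ and $j=\ell(\beta)$, and drop the subscripts $\alpha\beta$. If $i\ne j$, put $d=d_{ij}$. Then (2.8) for $P=X_i$ and for $P=X_j$ gives
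$$
c_{ij}\,r^{p,q+d}=-Q^{pq}(X_i)+\big(\text{a combination of }r^{p'q'},\ p'\le p,\ q'<q+d\big),\tag{2.10}
$$
$$
c_{ji}\,r^{p+d,q}=Q^{pq}(X_j)+\big(\text{a combination of }r^{p'q'},\ p'<p+d,\ q'\le q\big).\tag{2.11}
$$
If $i=j$, let $Z$ be the generator acting as $z$ in (1.14). Put $\varepsilon=-1$ for $i=0$ and $\varepsilon=1$ otherwise. Then (2.8) for $P=Z$ and for $P=X_i$ gives
$$
r^{p+1,q}-r^{p,q+1}=Q^{pq}(Z),\tag{2.12}
$$
$$
(a_\alpha-a_\beta)r^{pq}+(N_\alpha+\varepsilon p)r^{p-1,q}-(N_\beta-\varepsilon q)r^{p,q-1}+N_\alpha\delta_{\alpha\beta}\delta_{p0}\delta_{q0}=Q^{pq}(X_i).\tag{2.13}
$$
Entries with a negative superscript are zero.

Define the *excess* of $r^{pq}_{\alpha\beta}$ to be
$$
\max(0,p-L_i+1)+\max(0,q-L_j+1).
$$
The entries of excess zero form $\mathbf r$. Assume (a) for all entries of excess less than $e$, where $e\ge1$. We treat those of excess $e$ in three successive cases.

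First let $i\ne j$. If the column index is at least $L_j$, then it is at least $d$, and (2.10) expresses the entry through entries of smaller excess. Otherwise the row index is at least $L_i$, and (2.11) does the same.

Next let $i=j$ and $\alpha\ne\beta$. The factors in $Q^{pq}(X_i)$ join different levels and have excess at most $e$, so they are already known. Then (2.13) gives $r^{pq}$, by induction on $p+q$.

Finally let $\alpha=\beta$. Combining (2.12) with (2.13) at $(p+1,q+1)$ yields
$$
\varepsilon(p+q+2)\,r^{p,q+1}=Q^{p+1,q+1}(X_i)+\big(N_\alpha-\varepsilon(q+1)\big)Q^{pq}(Z),
$$
and (2.12) then gives $r^{p+1,q}$. Any entry of excess $e$ can be written as $r^{p,q+1}$ with $q+1\ge L_i$, or as $r^{p+1,q}$ with $p+1\ge L_i$. In both cases the factors in $Q^{pq}(Z)$ have excess less than $e$, while those in $Q^{p+1,q+1}(X_i)$ join different levels and have excess at most $e$. This completes the induction.

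At a pair of jumps, the $r^{pq}_{\alpha\beta}$ are nonzero multiples of the Taylor coefficients of the entire function $G_{ij}$. This proves the second statement.

*Proof of (b):* Moving $a_\gamma$ to $a_\gamma+h$ adds $\kappa_\gamma\chi_{(a_\gamma,a_\gamma+h)}$ to $w_l$, where $l=\ell(\gamma)$. Apply Theorem 2 with $P=1$ to these two weights on the extended chain, divide by $h$, and let $h\to0$. The result is
$$
\partial_\gamma G_{ij}(x,y)=\kappa_\gamma\,G_{il}(x,a_\gamma)\,G_{lj}(a_\gamma,y).\tag{2.14}
$$
Also $\partial_\gamma e^p_\gamma=e^{p+1}_\gamma$ and $\partial_\gamma\lambda^q_\gamma=-\lambda^{q+1}_\gamma$. Together these give the first equation in (1.19).

Since $f_a^{(l)}$ and $h_b^{(l)}$ do not depend on $w_l$, (1.2) gives
$$
\partial_\gamma A^w_{ab}=-\kappa_\gamma f_a^{(l)}(a_\gamma)h_b^{(l)}(a_\gamma).
$$
By (1.5), $\partial_\gamma\log\tau=-\kappa_\gamma G_{ll}(a_\gamma,a_\gamma)=r^{00}_{\gamma\gamma}$.

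For an entry of $\mathbf r$, the last term of the first equation in (1.19) is quadratic in $\mathbf r$, and the other two have excess at most one. Entries of excess one joining different levels have degree at most two, by (2.10) and (2.11). Those joining distinct sites on one level have degree at most three, by (2.13), since each product on its right has a factor in $\mathbf r$. If $\alpha=\beta=\gamma$, the two terms form the quadratic combination (2.12).

*Proof of (c):* Let $\mathcal W$ act on $\bigoplus_{\alpha\in\mathcal S}\mathbb C((z^{-1}))$ by (1.14). Let $W$ be the graph of $r$, that is, the span of the vectors $\xi_{\beta q}$ with components
$$
(\xi_{\beta q})_\alpha=\delta_{\alpha\beta}z^q+\sum_{p\ge0}r^{pq}_{\alpha\beta}z^{-p-1}.
$$
An element of $W$ is determined by its polynomial part. Equation (2.8) says exactly that $W$ is invariant under $\mathcal W$.

Let $\Pi_\gamma$ be the projection onto the component $\gamma$, and put $\nabla_\gamma=\partial_\gamma-z\Pi_\gamma$. Then (1.19) says that
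$$
\nabla_\gamma\xi_{\beta q}=-\delta_{\beta\gamma}\,\xi_{\beta,q+1}-r^{0q}_{\gamma\beta}\,\xi_{\gamma0}.\tag{2.15}
$$
The $\nabla_\gamma$ commute with one another. They also commute with $\mathcal W$, because $[\partial_a-z,\,a-\partial_z]=0$.

Fix $i$, and define a linear map $\Lambda$ from $W$ to entire functions by $(\Lambda\xi_{\beta q})(x)=\rho^{0q}_{(i,x),\beta}$. Theorem 3 with $\alpha=(i,x)$ and $p=0$, and equation (2.14), give respectively
$$
\Lambda P=P_i\Lambda,\qquad\Lambda\nabla_\gamma=\partial_\gamma\Lambda.\tag{2.16}
$$

Let $B$ be the set of the $n_i$ pairs $b=(\beta,q)$ with $q<d_{i\ell(\beta)}$. For these put
$$
\Psi_b=\Lambda\xi_b,\qquad\Phi_b(y)=\kappa_\beta\big((X_i)^\beta_{+-}\,\rho_{\beta,(i,y)}\big)^{q0}.
$$
The $(0,0)$ entry of (1.17), for $P=X_i$, $\alpha=(i,x)$ and $\beta=(i,y)$, is
$$
(y-x)\,G_{ii}(x,y)=\Psi(x)\Phi(y).\tag{2.17}
$$
This is the first formula in (1.20).

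To construct $\mathcal A$ and $\mathcal B_\gamma$, we introduce coordinates on $W$. Let $W^{(s)}$ be the span of the $\xi_{\beta q}$ with $q<(s+1)d_{i\ell(\beta)}$. The union $W^\circ$ of these spaces is the span of all $\xi_{\beta q}$ with $\ell(\beta)\ne i$. For such $\beta$, comparison of polynomial parts and (2.9) give, with $d=d_{i\ell(\beta)}$,
$$
X_i\xi_{\beta q}\in c_{i\ell(\beta)}\,\xi_{\beta,q+d}+\operatorname{span}\{\xi_{\beta q'}:q'<q+d\}+W^{(0)}.
$$
So $X_i$ induces bijections $W^{(s)}/W^{(s-1)}\to W^{(s+1)}/W^{(s)}$ for all $s\ge0$. Therefore $W^\circ$ is a free $\mathbb C[X_i]$-module with basis $\{\xi_b\}_{b\in B}$, and elements of $W^{(s)}$ have coordinates of degree at most $s$.

On the polynomial part of a component $\gamma$ of level $i$, the operator $X_i-a_\gamma$ acts as $-\partial_z$. Hence for each $\zeta\in W$ there is a polynomial $D$, with zeros only at jumps of level $i$, such that $D(X_i)\zeta\in W^\circ$. Write $D(X_i)\zeta=\sum_bu_b(X_i)\xi_b$. By freeness, the rational column
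$$
\mathsf c(\zeta)=u(x)/D(x)
$$
is independent of the choice of $D$. By (2.16), $\Lambda\zeta=\Psi\,\mathsf c(\zeta)$.

Define $\mathcal A$ and $\mathcal B_\gamma$ as the matrices with columns $\mathsf c(X_{i-1}\xi_b)$ and $\mathsf c(\nabla_\gamma\xi_b)$. Then (2.16) gives $\Psi'=\Psi\mathcal A$ and $\partial_\gamma\Psi=\Psi\mathcal B_\gamma$. Applying $X_{i-1}$ and $\nabla_\gamma$ to the relation that defines $\mathsf c(\zeta)$, and using $[X_{i-1},X_i]=1$, we obtain
$$
\mathsf c(X_{i-1}\zeta)=(\partial_x+\mathcal A)\,\mathsf c(\zeta),\qquad\mathsf c(\nabla_\gamma\zeta)=(\partial_\gamma+\mathcal B_\gamma)\,\mathsf c(\zeta).\tag{2.18}
$$
The commutators of the operators on the right are multiplications by matrices. Since $X_{i-1}$ and the $\nabla_\gamma$ commute, these matrices annihilate the unit columns $\mathsf c(\xi_b)$, and so they vanish.

We now determine the form of $\mathcal A$ and $\mathcal B_\gamma$. For $\ell(\gamma)=i$, comparison of polynomial parts gives $(X_i-a_\gamma)\xi_{\gamma0}=\sum_b\Phi_b(a_\gamma)\xi_b$, that is,
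$$
\mathsf c(\xi_{\gamma0})=\frac{\Phi(a_\gamma)}{x-a_\gamma}.\tag{2.19}
$$
Since $X_{i-1}$ acts as $z$ on level $i$, and $d_{i-1,j}\le d_id_{ij}$ for $j\ne i$, we also have
$$
X_{i-1}\xi_b\in\sum_{\ell(\gamma)=i}\kappa_\gamma\Psi_b(a_\gamma)\,\xi_{\gamma0}+W^{(d_i)}.
$$
This proves (1.21). The form of $\mathcal B_\gamma$ follows from (2.15) and (2.19). The coordinates are computed from the entries of $r$ with division only by the constants $c_{ij}$, so all the coefficients are universal polynomials by (a).

For the equation satisfied by $\Phi$, note that the construction never used $\kappa_\gamma\ne0$. We may therefore add to $\mathcal S$ a new site $o=(i,y)$ with $\kappa_o=0$. This leaves $\mathcal A$ and $\Phi$ unchanged, and $\mathcal B_o=0$. The vector $(X_{i-1}+\nabla_o)\xi_{o0}$ has zero component at $o$. It thus lies in the original $W$, and its coordinates are regular at $x=y$. By (2.18) and (2.19), these coordinates are
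$$
\big(\partial_x+\partial_y+\mathcal A(x)\big)\frac{\Phi(y)}{x-y}=\frac{\Phi'(y)+\mathcal A(x)\Phi(y)}{x-y}.
$$
Hence $\Phi'=-\mathcal A\Phi$.

Lastly, let $\ell(\gamma)=i$ and $\mathcal A^{\rm reg}=\mathcal A-\mathcal A_\gamma/(x-a_\gamma)$. By (2.17), $\Psi(a_\gamma)\Phi(a_\gamma)=0$, so $\mathcal A_\gamma\Phi(a_\gamma)=0$. Using (2.17) once more,
$$
\begin{aligned}
\partial_\gamma\log\tau&=-\kappa_\gamma G_{ii}(a_\gamma,a_\gamma)=\kappa_\gamma\Psi'(a_\gamma)\Phi(a_\gamma)\\
&=\kappa_\gamma\Psi(a_\gamma)\mathcal A^{\rm reg}(a_\gamma)\Phi(a_\gamma)=\operatorname{tr}\big(\mathcal A_\gamma\,\mathcal A^{\rm reg}(a_\gamma)\big).
\end{aligned}
$$
This is (1.22), and Theorem 4 is proved. ∎

*Proof of the Corollary:* By (b), $\sigma$ and all its derivatives are fixed polynomials in the entries of $\mathbf r$, with coefficients in $\mathbb C(t)[N]$. If $\mathbf r$ has $n$ entries, the first $n+1$ of these polynomials are algebraically dependent over $\mathbb C(t,N)$. Clear the denominators in such a relation and regard it as a polynomial in $t,\sigma,\dots,\sigma^{(n)}$ over $\mathbb C[N]$. Dividing by the greatest common divisor of its coefficients gives $\mathcal F$. ∎

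*Remark.* Since $(X_i)_{+-}$ vanishes on level $i$, the derivation of (2.17) from Theorem 3 remains valid for arbitrary $w_i\in L^2+L^\infty$, provided the other weights are step functions. The entries of $\mathbf r$ satisfy algebraic relations contained in (2.8), and no claim is made that their number is minimal.

## References

[ADMV] M. Adler, J. Delépine, P. van Moerbeke and P. Vanhaecke, "A PDE for nonintersecting Brownian motions and applications", arXiv:0911.0152.

[AvM] M. Adler and P. van Moerbeke, "The spectrum of coupled random matrices", *Ann. of Math.* **149**, 921–976 (1999).

[B] M. Bertola, "Biorthogonal polynomials for two-matrix models with semiclassical potentials", *J. Approx. Theory* **144**, 162–212 (2007).

[BC] M. Bertola and M. Cafasso, "Riemann–Hilbert approach to multi-time processes: the Airy and the Pearcey cases", *Physica D* **241**, 2237–2245 (2012).

[BEH] M. Bertola, B. Eynard and J. Harnad, "Duality, biorthogonal polynomials and multi-matrix models", *Commun. Math. Phys.* **229**, 73–120 (2002).

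[Bo] P. Boalch, "Simply-laced isomonodromy systems", *Publ. Math. IHÉS* **116**, 1–68 (2012).

[BR] A. Borodin and E. M. Rains, "Eynard–Mehta theorem, Schur process, and their Pfaffian analogs", *J. Stat. Phys.* **121**, 291–317 (2005).

[CGi] T. Claeys and F. Gideonse, "Reducing the domain of discrete multi-time determinantal point processes", arXiv:2608.28131.

[CGl] T. Claeys and G. Glesner, "Determinantal point processes conditioned on randomly incomplete configurations", arXiv:2112.10642.

[EM] B. Eynard and M. L. Mehta, "Matrices coupled in a chain I. Eigenvalue correlations", *J. Phys. A* **31**, 4449–4456 (1998).

[H1] J. Harnad, "Janossy densities, multimatrix spacing distributions and Fredholm resolvents", *Int. Math. Res. Not.* **2004**, no. 48, 2599–2609.

[H2] J. Harnad, "Dual isomonodromic deformations and moment maps to loop algebras", *Commun. Math. Phys.* **166**, 337–365 (1994).

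[HO] J. Harnad and A. Yu. Orlov, "Determinantal identity for multilevel systems and finite determinantal processes", arXiv:0712.3892.

[JMU] M. Jimbo, T. Miwa and K. Ueno, "Monodromy preserving deformation of linear ordinary differential equations with rational coefficients I", *Physica D* **2**, 306–352 (1981).

[KS] V. Kac and A. Schwarz, "Geometric interpretation of the partition function of 2D gravity", *Phys. Lett. B* **257**, 329–334 (1991).

[P] J. Palmer, "Deformation analysis of matrix models", *Physica D* **78**, 166–185 (1994).

[S] A. Soshnikov, "Janossy densities of coupled random matrices", *Commun. Math. Phys.* **251**, 447–471 (2004).

[TW1] C. A. Tracy and H. Widom, "Fredholm determinants, differential equations and matrix models", *Commun. Math. Phys.* **163**, 33–72 (1994).

[TW2] C. A. Tracy and H. Widom, "Differential equations for Dyson processes", *Commun. Math. Phys.* **252**, 7–41 (2004).
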